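\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\cube}[1]{\{\pm1\}^{#1}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof That GANs Can (Probably) Win Without Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A generative adversarial network (GAN) is trained to fool neural network discriminators, in the hope that this forces it to learn its target distribution. Chen, Li, Li, and Meka showed that this hope fails if local pseudorandom generators exist: a constant-depth ReLU generator with Gaussian seed can fool every polynomial-size Lipschitz ReLU discriminator while staying far from the target in Wasserstein distance.

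We give a short, self-contained proof of their theorem, under the same assumption and with parameters at least as good. The generator is given by one formula, and its security follows by treating each binary digit of the discriminator's output as a Boolean test. No concentration inequalities, Fourier expansions, or intermediate versions of the theorem are needed. The resulting generator is only three layers deeper than the network defining the target.
\end{abstract}

\tableofcontents

\section{Introduction}

If no efficient discriminator can tell the output of a generative adversarial network (GAN) \cite{GAN} from real data, has the GAN learned the data distribution? In a Wasserstein GAN \cite{ACB}, the ideal discriminator ranges over all $1$-Lipschitz functions, and fooling all of these is what it means to be close in Wasserstein distance. Actual discriminators are networks of polynomial size. Chen, Li, Li, and Meka \cite{CLLM} proved that, under a standard cryptographic assumption, fooling these is not enough.

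\begin{theorem}[\cite{CLLM}; informal, see Theorem~\ref{thm:main}]\label{thm:informal}
Suppose local pseudorandom generators (PRGs) exist. Let the target be the image of the uniform distribution on a cube under a constant-depth ReLU network $H$ of complexity $\poly(m)$, and suppose it is far from every distribution on $2^m$ points. Then some constant-depth, polynomial-size ReLU network maps an $m$-dimensional Gaussian to a distribution that is $\Omega(1)$-far from the target in Wasserstein distance, and that no ReLU network of polynomial complexity distinguishes from the target with non-negligible advantage.
\end{theorem}

The idea of \cite{CLLM} is easy to describe. Take the signs of the Gaussian seed, stretch them with the PRG, read the result as the binary digits of a point in the cube, and apply $H$. Their proof, however, passes through two intermediate theorems and more than a dozen auxiliary statements. We keep the idea and show that most of this machinery can be removed.

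\paragraph{What makes the proof shorter?}
First, a discriminator is real-valued, while a PRG is only promised to fool Boolean circuits. In \cite[Section 3.1]{CLLM} this gap is bridged by locating a good threshold, using McDiarmid's inequality, an estimate for truncated sub-Gaussian variables, and an averaging argument. We instead write the discriminator's output in binary. Each digit is a Boolean test, so linearity of expectation finishes the job (Lemma~\ref{lem:digits}).

Second, the generator must be realized as a network. In \cite[Section 3.3 and Appendices A.1, A.2]{CLLM}, each predicate is expanded in the Fourier basis, each monomial is built by induction, and the result is combined with a separate network that approximates the sign function. We never compute a sign or a product. A single neuron on top of the features $\max(0,\pm x_\ell)$ recognizes a sign pattern directly from the Gaussian seed $x$. Summing such neurons gives the formula \eqref{eq:Z}, from which all parameters can be read off. In particular, the depth no longer depends on the locality of the PRG.

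Third, \cite[Section 3.2]{CLLM} carries indistinguishability through one pushforward after another, tracking how the discriminator class shrinks. We apply pseudorandomness to one test function, and handle everything else with two explicit couplings.

\subsection{Related Work}

\paragraph{GANs and Distribution Learning}
The closest work is \cite{CLLM}, and we know of no other proof of its main theorem. The statement, the pipeline described above, and the support-counting argument for the Wasserstein lower bound are all due to that paper. Earlier, Arora et al.\ \cite{AGLMZ} observed that distributions of small support fool discriminators whose size is fixed in advance. In Theorem~\ref{thm:informal} the generator is fixed first and the discriminator may be much larger. Later, Chen, Li, and Li \cite{CLL} proved an incomparable result, a statistical query lower bound for generators with one hidden layer.

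\paragraph{Local PRGs and ReLU Networks}
The best-known candidate local PRG comes from Goldreich \cite{Gol}. The proof in \cite{CLLM} uses arbitrary polynomial stretch, while the assumption there provides one fixed exponent. That this suffices is folklore, and we include a proof using the tree of Goldreich, Goldwasser, and Micali \cite{GGM}. Our network adapts the standard simulation of a DNF with one ReLU per term. Related lifts of Boolean functions to Gaussian inputs appear in Daniely and Vardi \cite{DV} and in Chen, Gollakota, Klivans, and Meka \cite{CGKM}. Lemma~\ref{lem:digits} is an instance of the familiar principle that fooling a family of tests also fools their linear combinations.

\paragraph{Roadmap}
Section~\ref{sec:prelims} fixes the definitions. Section~\ref{sec:main} states and proves the theorem, and Section~\ref{sec:conclude} concludes.

\section{Technical Preliminaries}\label{sec:prelims}

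The setting is that of \cite{CLLM}. All objects are sequences indexed by the seed length $m$, which we usually suppress, and all claims are for sufficiently large $m$.

\paragraph{Notation}
We write $U_n$ and $I_n$ for the uniform distributions on $\cube{n}$ and $[0,1]^n$, and $\gamma_n$ for the standard Gaussian on $\R^n$. The law of $G(x)$ for $x\sim p$ is $G(p)$. The norm $\|\cdot\|$ is Euclidean, $\phi(z)=\max(0,z)$, and $\sgn$ is the entrywise sign, with $\sgn(0)=1$. Let $\R_\tau=2^{-\tau}\mathbb{Z}\cap[-2^\tau,2^\tau]$.

\subsection{Generators and Discriminators}\label{sec:nets}

\begin{definition}[ReLU networks]
A \emph{ReLU layer} is an affine map followed by $\phi$ in each coordinate. A \emph{network of depth $L$} consists of $L-1$ ReLU layers followed by an affine map, and its \emph{size} is the total width of the ReLU layers. The class $\calC^{\tau,\Lambda}_{L,S,d}$ consists of the $\Lambda$-Lipschitz functions $\R^d\to\R$ computed by networks of depth at most $L$ and size at most $S$ with all weights and biases in $\R_\tau$. The class $\calF^*$ of \emph{discriminators} consists of the sequences of such functions with $\tau,\Lambda,L,S\le\poly(m)$.
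\end{definition}

If a layer with parameters in $\R_\tau$ receives $w$ inputs from $\R_\sigma$, then its outputs lie in $\R_{\sigma+\tau+w}$. So when the dimension, the size, and $\tau$ are polynomial, a network can be evaluated \emph{exactly} on inputs from $\R_{\poly(m)}$ by a polynomial-size Boolean circuit doing schoolbook arithmetic.

\subsection{Local Pseudorandom Generators}

A map $P:\cube{m}\to\cube{s}$ is \emph{$k$-local} if each output bit depends on at most $k$ input bits. It \emph{$\eta$-fools circuits} if, for every polynomial $p$ and all large $m$,
\[
|\E\, C(P(U_m))-\E\, C(U_s)|\le\eta(m)
\]
for every Boolean circuit $C:\cube{s}\to\{0,1\}$ of size at most $p(m)$. This is equivalent to asking for the bound along each polynomial-size sequence of circuits, since one may choose the best circuit for each $m$.

\begin{assumption}\label{ass:prg}
For some constants $c>1$ and $k$ and some function $\negl(m)=m^{-\omega(1)}$, there is a $k$-local map $P$ from $m$ bits to at least $m^c$ bits that $\negl$-fools circuits.
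\end{assumption}

\subsection{Diverse Distributions}

The \emph{Wasserstein distance} $W_1(p,q)$ is the supremum of $|\E f(p)-\E f(q)|$ over $1$-Lipschitz $f$. It satisfies the triangle inequality, and it is at most $\E\|X-Y\|$ for any jointly distributed $X\sim p$ and $Y\sim q$.

\begin{definition}
A distribution is \emph{$(N,\beta)$-diverse} if its Wasserstein distance from every distribution on at most $N$ points is at least $\beta$.
\end{definition}

\section{Three Extra Layers Fool Every Discriminator}\label{sec:main}

In this section we prove the following formal version of Theorem~\ref{thm:informal}.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:prg} holds. Let $H:\R^r\to\R^d$ have output coordinates in $\calC^{\tau',\Lambda'}_{L',S',r}$, where $r,d,\tau',\Lambda',L',S'\le\poly(m)$, and let $H(I_r)$ be $(2^m,\beta)$-diverse for a constant $\beta>0$. Let $\max(\negl(m),e^{-O(m)})\le\epsilon\le1$. Then there is a generator $G:\R^m\to\R^d$ with the following properties for all large $m$.
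\begin{enumerate}
\item Its output coordinates lie in $\calC^{\tau,\Lambda}_{L,S,m}$, where
\begin{align*}
\tau&=\max\bigl(\tau',O(\log(m/\epsilon))\bigr), & \Lambda&=O(\Lambda'^2\,rd\,m^2/\epsilon),\\
L&=L'+3, & S&=O(r\log(1/\epsilon))+2m+S'.
\end{align*}
\item Every $f\in\calF^*$ on $\R^d$, with Lipschitz constant $\lambda$, satisfies
\[
|\E f(G(\gamma_m))-\E f(H(I_r))|\le\lambda\,\epsilon\cdot\poly(m),
\]
where the polynomial does not depend on $f$.
\item $W_1(G(\gamma_m),H(I_r))\ge\beta-1/m$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:informal} is the case $L'=O(1)$ and $\epsilon=\max(\negl(m),2^{-m})$.

\begin{remark}[Comparison with the statement in \cite{CLLM}]
The bounds there are $\tau=\max(O(\log(\Lambda'md/\epsilon)),\tau',O(1))$, $\Lambda=O(\Lambda'^2\poly(m)/\epsilon)$, $L=L'+O(1)$, and $S=O(r\log(1/\epsilon))+3m+S'$. Item 1 implies all four.\footnote{For $\tau$ this uses $\Lambda'd=\Omega(1)$, which holds even if $\Lambda'<1$. A $\Lambda'$-Lipschitz function has variance at most $\Lambda'^2$ under $I_r$ (the Poincar\'e inequality), so comparing the target with the point mass at its mean gives $\beta\le\Lambda'\sqrt d$. The proof of Theorem~\ref{thm:main} does not use this.} Item 2 is written there as $W_{\calF^*}\le\epsilon\cdot\poly(m)$, a bound for each sequence of discriminators in which $\lambda$ is absorbed into the polynomial. The hypothesis that $H$ has polynomial size appears in their informal theorem. It is implicit in their formal one, whose proof makes $H$ part of a polynomial-size discriminator.
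\end{remark}

We first record two facts about PRGs (Section~\ref{sec:prg}), then write down the network (Section~\ref{sec:network}), and finally combine them (Section~\ref{sec:proof}).

\subsection{From Boolean Tests to Real-Valued Tests}\label{sec:prg}

We begin with the standard fact that the stretch can be raised to any polynomial.

\begin{lemma}\label{lem:stretch}
Under Assumption~\ref{ass:prg}, for every $s\le\poly(m)$ there are a constant $\kappa$ and a $\kappa$-local map $Q:\cube{m}\to\cube{s}$ that $\eta$-fools circuits, where $\eta=\poly(m)\cdot\negl(m)$.
\end{lemma}

\begin{proof}
Truncate the output of $P$ to $b=\lfloor m^{c-1}\rfloor$ blocks of $m$ bits, and take a constant $t\ge1$ with $b^t\ge s$. In the $b$-ary tree of depth $t$, label the root with the seed, and label the children of a node labeled $z$ with the blocks of $P(z)$. Let $Q$ output the first $s$ bits written on the leaves. It is $k^t$-local.

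List the $N\le b^t$ internal nodes, parents before children. In hybrid $i$, the root and the children of the first $i$ nodes get independent uniform labels, and the other labels are computed with $P$ as before. Hybrid $0$ outputs $Q(U_m)$ and hybrid $N$ outputs $U_s$. Hybrids $i-1$ and $i$ differ only in whether the children of node $i$ receive $P(z)$ or a uniform string. Here $z$, the label of node $i$, is uniform and is used nowhere else. Once the other uniform labels are fixed, a polynomial-size circuit computes the output from the labels of these children. So each of the $N$ steps changes the expectation of a polynomial-size test by at most $\negl(m)$.
\end{proof}

The next lemma is all we need to pass from circuits to discriminators.

\begin{lemma}\label{lem:digits}
Suppose $Q:\cube{m}\to\cube{s}$ $\eta$-fools circuits. If a $\poly(m)$-size circuit outputs the exact binary expansion of $F:\cube{s}\to[0,M]$, then
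\[
|\E F(Q(U_m))-\E F(U_s)|\le 2M\eta.
\]
\end{lemma}

\begin{proof}
Write $F=\sum_j2^jC_j$, a finite sum over integers $j$ with $2^j\le M$, where $C_j$ is the $j$-th binary digit. Each $C_j$ is computed by a circuit of the same polynomial size, so the difference is at most $\sum_j2^j\eta\le2M\eta$.
\end{proof}

\subsection{From Gaussian Seeds to Pseudorandom Points}\label{sec:network}

We read an array $y\in\cube{r\times n}$ as the binary digits of a point $J(y)\in[0,1]^r$:
\[
J(y)_i=\sum_{j=1}^n2^{-j}\,\mathbf{1}[y_{ij}=1].
\]
Away from the coordinate hyperplanes, three layers compute the whole map $x\mapsto J(Q(\sgn x))$.

\begin{lemma}\label{lem:network}
Let $Q:\cube{m}\to\cube{r\times n}$ be $\kappa$-local and let $K>0$. There is a map $Z:\R^m\to[0,2^\kappa]^r$ with $\kappa2^\kappa K$-Lipschitz coordinates such that
\[
Z(x)=J(Q(\sgn x))\qquad\text{whenever }\min_\ell|x_\ell|\ge1/K.
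\]
It is a composition of three ReLU layers of widths at most $2m$, $2^\kappa rn$, and $r$, with weights and biases in $\{0,\pm1,-K,2^{-1},\dots,2^{-n}\}$.
\end{lemma}

\begin{proof}
Let $T_{ij}$ be the set of at most $\kappa$ coordinates read by the output bit $Q_{ij}$, and let $A_{ij}\subseteq\cube{T_{ij}}$ be the set of sign patterns on which this bit equals $1$. Define
\begin{equation}\label{eq:Z}
Z_i(x)=\sum_{j=1}^n2^{-j}\sum_{a\in A_{ij}}\underbrace{\phi\Bigl(1-K\sum_{\ell\in T_{ij}}\phi(-a_\ell x_\ell)\Bigr)}_{B_{ija}(x)}.
\end{equation}
Suppose all $|x_\ell|\ge1/K$. If $\sgn x$ agrees with $a$ on $T_{ij}$, every term $\phi(-a_\ell x_\ell)$ vanishes and $B_{ija}(x)=1$. Otherwise some term is at least $1/K$ and $B_{ija}(x)=0$. Hence $\sum_aB_{ija}(x)=\mathbf{1}[Q_{ij}(\sgn x)=1]$, which gives $Z(x)=J(Q(\sgn x))$.

On all of $\R^m$, each $B_{ija}$ takes values in $[0,1]$ and is $\kappa K$-Lipschitz. The coefficients in \eqref{eq:Z} are positive and sum to at most $2^\kappa$, which gives the range and the Lipschitz bound. The three layers compute the values $\phi(\pm x_\ell)$, then the values $B_{ija}$, and then the values $\phi(Z_i)=Z_i$.
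\end{proof}

\subsection{Putting the Pieces Together}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R=\Lambda'\sqrt{rd}\le\poly(m)$, so that
\begin{equation}\label{eq:lip}
\|H(u)-H(v)\|\le R\,\|u-v\|_\infty\qquad\text{for all }u,v\in\R^r.
\end{equation}
The target lies within distance $R$ of the point $H(0)$, so diversity gives $R\ge\beta$. Let $n=\lfloor\log_2(1/\epsilon)\rfloor=O(m)$, and take $Q,\kappa,\eta$ from Lemma~\ref{lem:stretch} with $s=rn$. Take $Z$ from Lemma~\ref{lem:network} with $K=\lceil2^\kappa Rm^2/\epsilon\rceil=O(Rm^2/\epsilon)$. The generator is
\[
G=H\circ Z.
\]

\emph{Item 1.} Place the three layers of $Z$ in front of the network for a coordinate of $H$. This adds at most $2m+2^\kappa rn+r=2m+O(r\log(1/\epsilon))$ neurons. (If $n=0$, then $Z\equiv0$ and no new neurons are needed.) The new weights and biases lie in $\R_{O(\log(m/\epsilon))}$. By \eqref{eq:lip}, the Lipschitz constant is at most $R\kappa2^\kappa K=O(R^2m^2/\epsilon)$.

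\emph{Two couplings.} Write $D=H\circ J$. If $g\sim\gamma_m$, then $\sgn g\sim U_m$, and $\Pr[\min_\ell|g_\ell|<1/K]\le m/K$ because the standard normal density is below $1/2$. Outside this event $Z(g)=J(Q(\sgn g))$, and both points always lie in $[0,2^\kappa]^r$. By \eqref{eq:lip},
\begin{equation}\label{eq:seed}
W_1\bigl(G(\gamma_m),D(Q(U_m))\bigr)\le R\cdot2^\kappa\cdot m/K\le\epsilon/m.
\end{equation}
If $u\sim I_r$, then the first $n$ binary digits of its coordinates, written as signs, form an array $y\sim U_s$ with $\|u-J(y)\|_\infty\le2^{-n}\le2\epsilon$. By \eqref{eq:lip} again,
\begin{equation}\label{eq:target}
W_1\bigl(D(U_s),H(I_r)\bigr)\le2R\epsilon.
\end{equation}

\emph{Item 2.} Let $f\in\calF^*$ be $\lambda$-Lipschitz, and set $F=f\circ D-\min(f\circ D)$ on $\cube{s}$. By \eqref{eq:lip}, $F$ takes values in $[0,\lambda R]$. A polynomial-size circuit computes it exactly, by evaluating $H$ and then $f$ on $J(y)$ as in Section~\ref{sec:nets} and subtracting a hard-wired constant. Lemma~\ref{lem:digits} gives
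\[
|\E f(D(Q(U_m)))-\E f(D(U_s))|\le2\lambda R\eta.
\]
Adding the errors from \eqref{eq:seed} and \eqref{eq:target}, and using $\negl(m)\le\epsilon$, we get
\[
|\E f(G(\gamma_m))-\E f(H(I_r))|\le\lambda\,(\epsilon/m+2R\eta+2R\epsilon)\le\lambda\,\epsilon\cdot\poly(m).
\]

\emph{Item 3.} The distribution $D(Q(U_m))$ is supported on at most $2^m$ points, so its distance from $H(I_r)$ is at least $\beta$. By \eqref{eq:seed} and the triangle inequality, $W_1(G(\gamma_m),H(I_r))\ge\beta-\epsilon/m\ge\beta-1/m$.
\end{proof}

\section{Conclusions}\label{sec:conclude}

The proof shows what each hypothesis is for. Locality keeps the sum in \eqref{eq:Z} short, and diversity separates the target from distributions on $2^m$ points. The ReLU structure of the discriminator serves only to evaluate it. Item 2 therefore holds for any Lipschitz test that polynomial-size circuits can evaluate exactly, in binary, on inputs of polynomial bit length.

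As in \cite{CLLM}, the generator is built by hand, and the argument does not say whether training could produce anything like it. Since it differs from the target network by three explicit layers, it may be a convenient example on which to study that question.

\end{document}
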